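# When private reputation enforces evolutionarily stable cooperation on long-lived unreliable links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node of a mobile ad hoc network (MANET) knows its neighbor's conduct only through its own noisy records. We ask whether such private reputation can make packet forwarding evolutionarily stable against every mutant. We study the symmetric two-node forwarding game with independent channels, benefit $b$, cost $c$, loss probability $p_e<1$ and recording error $0<\mu<1/2$. If $b/c>1/(1-p_e)$ and links last long enough, there are evolutionarily stable strategies with forwarding rate arbitrarily close to one. They are finite-state, toss a single coin, and use no public signal or side channel. One invasion barrier works against all mutants, including those that have unbounded memory or break links. If $b/c\le 1/(1-p_e)$, no evolutionarily stable strategy ever forwards. Thus the repeated donation game has nearly efficient evolutionarily stable strategies under conditionally independent private monitoring, where pure strategies cannot be stable and cooperative and belief-free equilibria are known to be unstable. The result concerns existence, and the link lifetimes it requires are very large.

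## I. Introduction

A packet crosses a MANET only if other nodes spend energy relaying it. A selfish node would rather save that energy, so forwarding needs an incentive. Pricing schemes supply one through a protected currency [1]. Reputation schemes make the service a node receives depend on its observed behavior [2]–[4].

Tang, Li and Li [5] asked when a reputation scheme is evolutionarily stable in the presence of both packet loss and assessment errors. They formulated forwarding as a game with hidden actions and private signals, and obtained the condition $b/c>1/[(1-2\mu)(1-p_e)]$. Their analysis uses a reputation shared by the whole population and compares three strategies. Without an authority to maintain that reputation, each node has only its own records, and a mutant can run any program.

The resulting game is a repeated prisoner's dilemma with conditionally independent private monitoring. Matsushima [6] identified its basic obstacle. If the partner's action is predictable, a signal about it is pure noise, and a node has no strict reason to react to it. Belief-based equilibria [7], [8] overcome this by randomization and approach efficiency as the noise vanishes. Belief-free equilibria [9], [10] and their block extensions [11], [12] keep the players indifferent again and again; the extensions reach efficiency at fixed noise.

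This indifference is fragile. Heller [13] proved that essentially no belief-free equilibrium is evolutionarily stable. If robustness to the discount factor is required, only defection survives [14]. A folk theorem with uniformly strict incentives is available in [15], but it uses public communication. The following question remains: with private records alone, and at a fixed and possibly high noise level, can nearly full cooperation be evolutionarily stable?

We show that it can when links are long-lived. To our knowledge this is the first such result under conditionally independent monitoring. For $p_e<1$ and $0<\mu<1/2$, the contributions are as follows.

- We find the exact benefit-to-cost threshold, $1/(1-p_e)$, which does not depend on $\mu$. Above it, on sufficiently long-lived links, every forwarding rate in $(0,1)$ is approximated by a strategy with a uniform invasion barrier against all mutants (Theorem 1).
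- We deduce local asymptotic stability under the fast-rewiring equation used in [5], with link breaking chosen by the strategies themselves (Theorem 2).
- We show that the initial coin is necessary. A stable strategy that forwards can neither be deterministic nor forward the first packet with certainty (Theorem 3).

The construction borrows equalizer strategies [16], statistical reviews [11], scoring rules for private reports [17], and Rahman's idea of testing a monitor by secret deviations [18]. It also uses parity masking against noisy leakage [19] and self-describing computation tableaux [20]. The difficulty is to combine them with no mediator and no reliable message. Every report and every test is itself a costly, noisily observed action that must be strictly optimal.

Section II gives the model. Section III constructs the strategy and proves its stability in unstructured and structured systems. Section IV shows why randomization is needed, and Section V concludes. The lemmas are proved in the Appendix.

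## II. Modeling packet forwarding with private records

### A. Game model

Two nodes share a link in slots $t=0,1,\dots$. A prime marks the partner's quantities. In each slot a node forwards ($a_t=1$), drops ($a_t=0$), or quits. Quitting ends the link, and both nodes' actions count as $0$ from that slot on. Mobility ends the link after each slot with probability $1-\delta$.

Forwarding costs $c>0$. The packet arrives with probability $1-p_e$ and is then worth $b>0$ to its owner. Put $\bar b=b(1-p_e)$. The owner records whether the packet arrived, and the record is flipped with probability $\mu$. Its record $y_t\in\{0,1\}$ therefore has law $W(\cdot|a'_t)$, where
$$W(1|0)=\alpha_0=\mu,\qquad W(1|1)=\alpha_1=\mu+(1-2\mu)(1-p_e).$$
We assume $0\le p_e<1$ and $0<\mu<1/2$, so that $0<\alpha_0<\alpha_1<1$. The noise is independent across slots and nodes. While the link lasts, a node observes only its own actions and records. In particular, no label distinguishes the two ends.

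**Definition 1.** A *plan* maps each finite sequence of records to a move. A *strategy* is a probability distribution over plans. Two strategies are *equivalent* if they give the same law of moves, up to quitting, along every sequence of records.

The payoff of $\tau$ against $\sigma$, and the forwarding rate of $\sigma$ against itself, are
$$U(\tau,\sigma)=\mathbb E\sum_t\delta^t(\bar b\,a'_t-c\,a_t),\qquad \Phi(\sigma)=(1-\delta)\,\mathbb E\sum_t\delta^ta_t .$$
Equivalent strategies are interchangeable in either argument of $U$. Full cooperation has $\Phi=1$.

### B. Evolutionary stability

**Definition 2** [21]. Write $\sigma_\epsilon=(1-\epsilon)\sigma+\epsilon\tau$. Strategy $\sigma$ is an *evolutionarily stable strategy* (ESS) if, for every $\tau$ not equivalent to $\sigma$, there is $\bar\epsilon>0$ such that
$$U(\sigma,\sigma_\epsilon)>U(\tau,\sigma_\epsilon)\qquad\text{for }0<\epsilon<\bar\epsilon. \tag{1}$$
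A value $\bar\epsilon$ that works for all such $\tau$ is a *uniform invasion barrier*. Following [5], an ESS with $\Phi>1/2$ is a *cooperative ESS* (CESS).

## III. Cooperation enforcement with private reputation

After a short handshake, time is divided into rounds. In each round a node rates its partner good or bad, and accordingly forwards almost always or almost never. The chance of a good rating rises with the partner's forwarding just enough to repay its cost. The partner is then almost indifferent among all plans that keep the link, so very small fines can make one plan strictly best.

Each node spells out the computation of its rating in its own forwarding pattern, and is fined for errors found by a spot check. Each node also hides one unpredictable action in every round. This lets it check whether the partner uses its private records honestly. Apart from one coin in the handshake, all randomness comes from the channel.

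### A. The reputation mechanism

Assume $\kappa=c/\bar b<1$, fix a target rate $v\in(0,1)$, and put $\rho=v(1-\kappa)$. The letter $C$ denotes a large constant that may change between occurrences. All constants depend only on $b,c,p_e,\mu,v$. All claims about the mechanism are for $\delta$ close enough to $1$.

Let $T=2^\ell$ satisfy $T\le(1-\delta)^{-1/2}<2T$, and set
$$\Delta=\delta^T,\qquad \Lambda=\sum_{s<T}\delta^s,\qquad n=3\ell^2(\ell+1),\qquad \zeta=2^{-\ell^4}.$$
Then $\Lambda\sim T$, the quantity $1-\Delta$ has order $1/T$, and $\zeta C^n\to0$ faster than any power of $1/T$.

A *seal* $Z$ consists of $\ell^2$ blocks of $\ell+1$ bits. Its *content* $\langle Z\rangle$ is the bitwise XOR of the blocks.

**Estimators.** Put $\varphi(1,y)=(y-\alpha_0)/(\alpha_1-\alpha_0)$ and $\varphi(0,y)=1-\varphi(1,y)$. If $y\sim W(\cdot|a)$, then $\mathbb E\varphi(u,y)=\mathbf 1_{u=a}$. For a function $g$ of the partner's actions on a set $I$ of slots, define
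$$\operatorname{est}(g)=2^{|I|}g(u)\prod_{s\in I}\varphi(u_s,y_s),\qquad u\text{ uniform in }\{0,1\}^I. \tag{2}$$
This is unbiased when the records are independent with their channel laws. Its size is at most $C^{|I|}\max|g|$.

Since $W$ is invertible, we can also define $\psi$ by
$$\sum_\beta W(y|\beta)\psi(e,\beta)=\mathbf 1_{y=e}\sum_\beta W(y|\beta),\qquad y,e\in\{0,1\}. \tag{3}$$
Thus, if $y$ is the record of a uniform bit $\beta$, then $\mathbb E[\psi(e,\beta)\mid y]=\mathbf 1_{y=e}$.

**Handshake.** It takes $2n$ slots.

*Step 1.* Toss a coin $a$ with $\mathbb P(a=1)=\pi$, and play $a$ for $n$ slots. Let $r_1,\dots,r_n$ be the records and $N$ their sum.

*Step 2.* In the $j$th of the next $n$ slots, play $\mathbf 1_{j=N}$. Split the records $z=(z_1,\dots,z_n)$ of these slots into three seals $Z_0,Z_1,Z_2$.

Encode $\omega=(a,N)$ in $\ell+1$ bits. The node's *report* is $Q=(z,\ \omega\oplus\langle Z_0\rangle)$, which determines $(a,N,z)$.

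**Scores.** Let $\lambda=\alpha_1(1-\alpha_0)/[\alpha_0(1-\alpha_1)]>1$. The *cross ratios* of two positive vectors $q,\tilde q$ are the numbers $q(o)\tilde q(o')/[q(o')\tilde q(o)]$.

**Lemma 1.** Let $(q_i)$ be distinct probability vectors on a finite set, with entries at least $\eta>0$ and all cross ratios integer powers of $\lambda$. Put
$$\mathsf s(i,o)=2-\eta^2\sum_{o'}\sqrt{q_i(o')/q_i(o)}.$$
Then $1\le\mathsf s\le2$. Suppose $o$ has a law $\tilde q$ whose cross ratios with $q_i$ lie in $[\lambda^{-1/4},\lambda^{1/4}]$. Then $\mathbb E[\mathsf s(i,o)-\mathsf s(j,o)]\ge\eta^3/C$ for all $j\ne i$.

*Proof.* See Appendix C.

Let $\mathrm{Bin}_a$ be the binomial law with parameters $(n,\alpha_a)$. We apply Lemma 1, with $\eta=2^{-Cn}$, to the two families
$$q_N(a')\propto \mathrm{Bin}_{a'}(N),\qquad q_Q(a',N')\propto \mathrm{Bin}_{a'}(N)\,\mathrm{Bin}_a(N')\prod_jW(z_j|\mathbf 1_{j=N'}).$$
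Up to factors depending only on the index or only on the argument, these equal $\lambda^{a'N}$ and $\lambda^{a'N+aN'+z_{N'}}$, where $z_0=0$. Hence the cross ratios are integer powers of $\lambda$.

The vectors $q_N$ are clearly distinct. For $q_Q$, the exponent vanishes at $(0,0)$, and its values at $(1,0)$, $(0,2)$ and $(0,j)$ recover $N$, $a$ and $z_j$. So these vectors are distinct too. Call the resulting scores $\mathsf s_1(N,a')$ and $\mathsf s_2(Q,\omega')$. Set $\mathsf s_2=0$ on strings that are not possible reports.

**Rounds.** Rounds $k=1,2,\dots$ have $T$ slots each. Let $x_k,y_k\in\{0,1\}^T$ be a node's actions and records in round $k$.

At the start of a round the node computes $w=O(\sqrt T)$ bits, called *wires*, where $w$ is a power of two. They include a seal $Z_k$ and the rating $R_k$, with $1$ meaning good. The *nominal string* $\bar x_k$ carries wire $i$ in slots $3i,3i+1,3i+2$. These $3w$ slots form the *header*, and every other slot carries $R_k$.

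Read $\langle Z_k\rangle$ as a slot $S_k$ and a bit $\beta_k$. The node plays $\bar x_k$ with slot $S_k$ overwritten by $\beta_k$. This overwrite is the *test* of round $k$. Put
$$A(x)=\Lambda^{-1}\sum_{s<T}\delta^sx[s],\qquad H_k=(1-1/T)\,(A(\bar x_k)-R_k).$$
Thus $A$ is a discounted forwarding fraction, and $H_k$ accounts for the service delivered by the header.

There are four kinds of wires. Their layout is the same in every round, and unused wires are $0$.

*(W1) Registers.* These hold the counter $\min(k,9)$, the report $Q$ if $k\le5$, and the seals $Z_j$ with $\max(1,k-4)\le j<k$. They are obtained from the previous round's wires by incrementing or copying. In round 1, $Q$ comes from the handshake. For $k=1,2$, the seal $Z_k$ is copied from $Q$, and all remaining wires, including $R_k$, are $0$.

*(W2) Chains* ($k\ge3$). A chain holds the successive partial parities of $\ell^6$ records from round $k-2$. The chains use fixed, disjoint sets of *source slots* among the last $\sqrt T$ slots. Their final wires form $Z_k$ and a string $\xi_k$ of $\mathrm{poly}(\ell)$ further bits. Every "uniform" choice in round $k$, including those in (2), uses its own part of $\xi_k$.

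*(W3) Reads* ($k\ge3$). Let $m$ be the power of two in $[\ell^5,2\ell^5)$. These wires copy:

- (a) $y_{k-2}[s_i]$, where $s_i$ is uniform in the $i$th of $m$ equal intervals of the round;
- (b) the value $o$ of a uniform wire $i_0$ of round $k-1$;
- (c) the node's records of the action slots involved in a uniform *clause* of round $k-2$, defined below;
- (d) if $k=6$, its records of the slots carrying the partner's report in round 4.

*(W4) Tableau* ($k\ge3$). These wires are the computation tableau of a Turing machine that outputs $R_k$ by rule (5) below. Its inputs are $\xi_k$, the reads, the counter, and certain wires of round $k-1$. These are $R_{k-1}$, the seals $Z_{k-4},Z_{k-5}$ when their indices are positive, and $Q$ if $k=6$.

**Clauses.** Any action string can be decoded into wires by taking majorities of triples. A test does not affect this decoding.

Every wire of round $k$, except those of $Q$ in round 1, is a function of $O(\ell)$ fixed *parent* wires and at most one *operand*. The parents come earlier in round $k$ or belong to round $k-1$. They determine the address of the operand, which is a wire of round $k-1$ or a record from round $k-2$ or $k-3$. Round $k$ has two kinds of clauses.

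- There is one clause for each such wire and each address, including "none". It is violated if the decoded parents select that address and the decoded wire disagrees with its rule.
- There is one clause for each slot. It is violated if the action differs from what the decoded wires prescribe, test included.

We pad the list to $T^2$ with clauses that are never violated. A clause involves at most one of the checked node's records. It also involves $O(n)$ of that node's action slots in rounds $k-1$ and $k$. These are all header slots, except possibly one in round $k$.

A conforming node violates no clause. Conversely, suppose a node conforms before round $k$ and violates no clause of round $k$. Induction along the wires shows that it conforms in round $k$, provided for $k=1$ that its decoded report is true.

**Rating rule.** In round $k\ge3$ the node forms
$$\hat A=\frac T{m\Lambda}\sum_{i=1}^m\delta^{s_i}\varphi(1,y_{k-2}[s_i]),\qquad \hat H=\Big(1-\frac1T\Big)\frac w\Lambda\,\delta^{3i_0}(1+\delta+\delta^2)(o-R_{k-1}).$$
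Let $V$ be the violation indicator of the sampled clause, applied to the partner. If the clause involves no record, put $\hat V=\operatorname{est}(V)$. Otherwise it involves the partner's record $e$ of some slot $s$ in a round $j\in\{k-4,k-5\}$, and we put
$$\hat V=\mathbf 1_{S_j=s}\,\operatorname{est}\Big(\sum_e\psi(e,\beta_j)V(\cdot,e)\Big).$$

The handshake is settled once, by the transfer
$$\Theta=-T^{-1/3}g_1-T^{-2/3}g_2+g_3+\zeta g_4+\zeta^2\,\mathsf s_2(\tilde Q',\omega). \tag{4}$$
Here $\tilde Q'$ is the report decoded from the partner's actions in round 4, and
$$g_1=\sum_{i\ne j}\varphi(1,r_i)\varphi(0,r_j),\qquad g_2=\frac1n\sum_i\varphi(a,r_i),$$
$$g_3=\frac\kappa\Lambda\sum_{j=1}^n\delta^{j-1-n}\varphi(1,z_j)-A(x_1)-\Delta A(x_2)+\Delta H_2,$$
$$g_4=\sum_{i=0}^n\mathsf s_1(i,a)\prod_{j=1}^n\varphi(\mathbf 1_{j=i},z_j).$$
All four are functions of $Q$. The term $g_1$ fines the partner for changing its action during Step 1, and $g_2$ fines it for matching the node's coin. The term $g_3$ cancels incidental costs and benefits. The last two terms of (4) reward truthful announcements.

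Let $\hat\Theta$ be (4) with its last term replaced by the estimator (2), and define
$$P_k=\rho+\frac{\kappa\hat A-\Delta\hat H-\zeta^3\hat V+\mathbf 1_{k=6}\,\Delta^{-3}\hat\Theta}{(1-1/T)\Delta^2}. \tag{5}$$
The machine computes $P_k$ to within $2^{-\ell^5}$. It sets $R_k=1$ exactly when a uniform $\ell^5$-bit number in $[0,1)$ lies below the result.

The machine has to evaluate clauses that describe its own tableau. Appendix B shows that this is well defined.

Let $\sigma_a$ be the plan followed when the coin is $a$. It never quits and does not depend on $\pi$. It is finite-state, since it uses only a bounded number of past rounds. Our strategy is $\sigma=\pi\sigma_1+(1-\pi)\sigma_0$.

### B. Cooperation enforcement in an unstructured system

In an unstructured system, partners are drawn at random from the population, and (1) is the stability criterion.

Let an unprimed *mutant* face a primed *resident* who uses $\sigma$. In Lemmas 2 and 3 the mutant uses any plan that never quits, and $\pi\in[0,1]$ is arbitrary. Let $\mathcal F_k$ be the mutant's history at the end of round $k$. All estimates are uniform over plans, rounds and histories.

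The first of these lemmas says that seals hide their contents, although they are transmitted.

**Lemma 2.** (I) For $j\ge1$, $k\in\{j+2,j+3\}$ and every slot $s$,
$$\mathbb P(S'_j=s\mid\mathcal F_k)\ge\frac1{CT},\qquad \mathbb E[\psi(e,\beta'_j)\mid\mathcal F_k,S'_j=s]=\mathbf 1_{y_j[s]=e}+O(T^{-5}).$$
(II) If the mutant followed the handshake and its true report is $Q$, then $\mathbb P(\omega'\mid\mathcal F_4)$ is proportional to $\mathbb P(a')\,q_Q(\omega')\,(1+O(T^{-5}))$.

*Proof.* See Appendix D.

Call a payoff *normalized* after division by $\delta^{2n}\bar b\Lambda$. By telescoping, the mutant's normalized payoff is $Y_0+\sum_{k\ge1}\Delta^{k-1}Y_k$, where
$$Y_0=(\text{normalized handshake payoff})+A(x'_1)+\Delta A(x'_2)-\Delta H'_2+\Theta',$$
$$Y_k=\Delta^2\big(A(x'_{k+2})-H'_{k+2}\big)+\Delta H'_{k+1}-\kappa A(x_k)-\mathbf 1_{k=4}\,\Delta^{-3}\Theta'.$$
The resident uses the records of a round only after a delay of two rounds. Hence, for $k\ge1$, $Y_k$ is determined by the two nodes' histories at the end of round $k$.

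**Lemma 3.** Put $Y_*=\Delta^2[(1-1/T)\rho+1/(2T)]$. For $k\ge1$,
$$\mathbb E[Y_k\mid\mathcal F_k]=Y_*-\zeta^3\mathcal V_k+O(\zeta^3T^{-5}).$$
Here $\mathcal V_k=0$ if the mutant violates no clause of round $k$, and $\mathcal V_k\ge T^{-3}/C$ otherwise. Moreover, $\mathbb E[R'_{k+2}\mid\mathcal F_k]\ge\rho/2$.

*Proof.* See Appendix E.

These estimates make every decision after the coin toss uniformly strict.

**Lemma 4.** Suppose $\pi/(1-\pi)\in[\lambda^{-1/8},\lambda^{1/8}]$. Let $\tau$ be any plan and $a$ its first action, with $a=0$ if it quits at once. Let $\mathsf t\le\infty$ be the first slot in which it departs from $\sigma_a$ when playing against $\sigma$. Then
$$U(\sigma_a,\sigma)-U(\tau,\sigma)\ge\zeta^4\,\mathbb E\,\delta^{\mathsf t}.$$

*Proof.* See Appendix F.

**Theorem 1.** Consider the game of Section II, with $0\le p_e<1$ and $0<\mu<1/2$.

(I) Suppose $b/c>1/(1-p_e)$, and let $v\in(0,1)$. There is $\delta_0<1$ such that, for every $\delta\in(\delta_0,1)$, some mixture $\sigma$ of two finite-state plans is an ESS with
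$$\Phi(\sigma)=v+O(\sqrt{1-\delta}).$$
It has the uniform invasion barrier $\exp(-C\log^4\frac1{1-\delta})$. In particular, CESSs with forwarding rate arbitrarily close to $1$ exist on sufficiently long-lived links.

(II) Suppose $b/c\le1/(1-p_e)$. Then for every $\delta\in(0,1)$, no ESS has $\Phi>0$.

*Proof.* (I) We first choose $\pi$. Let $\sigma_a$ play against $\sigma_{a'}$. Then $\mathbb Eg'_1=0$ and $\mathbb Eg'_2=\mathbf 1_{a=a'}$, and the other terms of $Y_0$ are $O(n/T)$. By Lemma 3, the expected normalized payoff is
$$u_{aa'}=\frac{Y_*}{1-\Delta}-T^{-2/3}\mathbf 1_{a=a'}+O(n/T). \tag{6}$$
So the two plans form a Hawk–Dove game. Both are equally good against $\sigma$ when
$$\pi=\frac{u_{10}-u_{00}}{u_{10}-u_{00}+u_{01}-u_{11}}=\frac12+O(nT^{-1/3}).$$
Fix this $\pi$. It lies in $[1/3,2/3]$ and satisfies the hypothesis of Lemma 4. Equation (6) also gives
$$J=U(\sigma_1,\sigma_0)+U(\sigma_0,\sigma_1)-U(\sigma_1,\sigma_1)-U(\sigma_0,\sigma_0)>0.$$
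Since $\Lambda/(1-\Delta)=1/(1-\delta)$, it further gives
$$(\bar b-c)\Phi(\sigma)=(1-\delta)U(\sigma,\sigma)=\bar b\rho+O(1/T).$$
Hence $\Phi(\sigma)=v+O(1/T)$.

Now let $\tau$ be any strategy, and let $\pi_\tau$ be the probability that it forwards in slot 0. Let $\bar\tau$ draw a plan from $\tau$, keep only its first action $a$, and follow $\sigma_a$. Let $L$ be $\mathbb E\delta^{\mathsf t}$ against $\sigma$, averaged over the plans of $\tau$. By Lemma 4 and the choice of $\pi$,
$$U(\sigma,\sigma)-U(\tau,\sigma)\ge\zeta^4L.$$

Put $\Gamma(\tau)=U(\tau,\tau)-U(\tau,\sigma)-U(\sigma,\tau)+U(\sigma,\sigma)$. By bilinearity, $\Gamma(\bar\tau)=-J(\pi_\tau-\pi)^2$.

Couple plays involving $\tau$ with the corresponding plays involving $\bar\tau$, so that they agree until the first departure. If it occurs in slot $t$, either node's payoff changes by at most $M\delta^t$, where $M=(\bar b+c)/(1-\delta)$. Replacing $\tau$ by $\bar\tau$ therefore changes each of $U(\tau,\sigma)$ and $U(\sigma,\tau)$ by at most $ML$.

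Against any mixture of $\sigma_0$ and $\sigma_1$ we have $\mathbb E\delta^{\mathsf t}\le3L$, because $\pi\in[1/3,2/3]$. Allowing for a departure at either end gives $|U(\tau,\tau)-U(\bar\tau,\bar\tau)|\le6ML$. Thus $\Gamma(\tau)\le\Gamma(\bar\tau)+8ML$, and
$$\begin{aligned}U(\sigma,\sigma_\epsilon)-U(\tau,\sigma_\epsilon)&=U(\sigma,\sigma)-U(\tau,\sigma)-\epsilon\Gamma(\tau)\\&\ge(\zeta^4-8M\epsilon)L+\epsilon J(\pi_\tau-\pi)^2.\end{aligned}$$
For $0<\epsilon<\zeta^4/(8M)$, this is positive unless $L=0$ and $\pi_\tau=\pi$. In that case $\tau$ is equivalent to $\sigma$, since every finite sequence of records has positive probability. Finally, $\zeta^4/(8M)\ge\exp(-C\log^4\frac1{1-\delta})$.

(II) Here $U(\sigma,\sigma)=(\bar b-c)\Phi(\sigma)/(1-\delta)\le0$. If $\Phi(\sigma)>0$, then $\sigma$ forwards with positive probability after some finite sequence of records. That sequence also has positive probability against a node that always drops. Such a node earns a positive payoff, so (1) fails. ∎

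**Remark 1.** (I) The threshold says only that forwarding must be worth its cost. Recording errors affect the lifetime our construction needs, but not the threshold. The factor $1-2\mu$ in [5] belongs to a different regime, with short encounters and a shared reputation.

(II) The mutants may recognize each other by secret handshakes, skip punishments, manipulate the resident's sources of randomness, or quit. The same barrier covers all of them.

### C. Cooperation enforcement in a structured system

In the structured system of [5], which follows [22], [23], broken links are rewired at random. Rewiring is much faster than imitation. The mean-field model is a replicator equation in which each per-slot payoff is multiplied by the mean duration of the link.

In our game that product is $U$, and durations are determined by mobility and the nodes' decisions to quit. For strategies $\tau_1,\dots,\tau_d$ with frequencies $\nu$, we therefore take as the model
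$$\dot\nu_i=g(\nu)\,\nu_i\big[(\mathbf U\nu)_i-\nu^{\mathsf T}\mathbf U\nu\big],\qquad \mathbf U_{ij}=U(\tau_i,\tau_j), \tag{7}$$
where $g$ is a smooth positive normalizing factor.

**Theorem 2.** Let $\sigma$ be the strategy of Theorem 1(I). Let $\tau_1,\dots,\tau_d$ be any strategies for which exactly one mixture $\sum_i\nu_i^*\tau_i$ is equivalent to $\sigma$. Then $\nu^*$ is locally asymptotically stable under (7).

*Proof.* By Theorem 1, $\nu^*$ is an ESS of the finite matrix game $\mathbf U$. An ESS of a finite matrix game is a locally asymptotically stable rest point of the replicator equation [21, Ch. 7]. The factor $g$ only changes the time scale. ∎

**Remark 2.** The list may contain $\sigma$ itself, or $\sigma_0$ and $\sigma_1$ as separate inherited types. In the second case no resident node randomizes, and selection maintains the proportion $\pi$. Unlike the breaking probabilities in [5], decisions to quit use only what a node observes.

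## IV. Why the first packet must be uncertain

Many reciprocal strategies, including tit-for-tat and its generous variants, begin by forwarding. A version of Matsushima's argument [6] shows that none of them is evolutionarily stable here.

**Theorem 3.** In the game of Section II, for every $\delta\in(0,1)$, no ESS forwards in slot 0 with probability one. No ESS with $\Phi>0$ is a single plan.

*Proof.* Suppose an ESS $\sigma$ takes fixed actions in slots $0,\dots,t$. Let $\tau$ follow $\sigma$, but replace the records of those slots by independent simulated records of the same fixed actions.

Against either $\sigma$ or $\tau$, the true and simulated records have the same law. Both are independent of the partner's plan and of its history through slot $t$. Hence $U(\tau,\sigma)=U(\sigma,\sigma)$ and $U(\tau,\tau)=U(\sigma,\tau)$. By (1), $\tau$ is equivalent to $\sigma$, so $\sigma$ ignores those records.

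If $\sigma$ surely forwards in slot 0, it therefore ignores its first record. Dropping in slot 0 and otherwise following $\sigma$ gains $c$, a contradiction.

If $\sigma$ is a single plan, induction on $t$ shows that it ignores all records. If it ever forwards, a node that always drops does strictly better against it. ∎

## V. Conclusion and Discussion

On sufficiently long-lived links with $p_e<1$ and $0<\mu<1/2$, private records support evolutionarily stable forwarding exactly when $b(1-p_e)>c$. The forwarding rate can then be close to one. The instability of belief-free equilibria thus does not extend to all cooperation under independent private monitoring. Some randomization is unavoidable, but a single coin suffices, and a fine for matching coins stabilizes it.

The mechanism is an existence proof and not a practical protocol. It needs accurate parameter values and extremely long lifetimes, and its guaranteed invasion barrier tends to zero as $\delta\to1$. Stability is local, since always dropping remains an equilibrium. The proof uses the symmetry of the two ends of a link. It also uses $\mu>0$, without which a record can reveal a bit of a seal with certainty. We leave open the case $\mu=0$, multi-hop routes, and the existence of simple strategies with the same stability.

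## Appendix

### A. Notations

| Notation | Meaning |
|---|---|
| $\bar b,\ \kappa$ | expected benefit $b(1-p_e)$; ratio $c/\bar b$ |
| $W,\ \lambda$ | recording channel; its odds ratio |
| $T=2^\ell,\ \Delta,\ \Lambda$ | length, discount factor and discounted length of a round |
| $a,\ N,\ \omega,\ Q$ | coin; handshake count; pair $(a,N)$; report |
| $x_k,\ \bar x_k,\ y_k$ | actions, nominal string and records of round $k$ |
| $Z_k,\ (S_k,\beta_k)$ | seal; test slot and test bit |
| $R_k,\ P_k$ | rating; its target probability |
| $A,\ H_k$ | forwarding fraction; header correction |
| $\zeta$ | scale of scores and fines |

### B. The mechanism is well defined

Fix a universal one-tape Turing machine with polynomial overhead. Use a square tableau of side $\lfloor T^{1/4}\rfloor$. Each cell consists of a constant number of wires and is a fixed function of the three cells above it. A halted configuration is repeated, and $R_k$ is copied from a fixed cell of the last row.

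The first row contains a program text twice, once as code and once as data. It also contains $T$, approximations of the real parameters to $\mathrm{poly}(\ell)$ digits, copies of the inputs listed in (W4), and blanks. The other wires number $\mathrm{poly}(\ell)$, so $w=O(\sqrt T)$. There are at most $w(2T+w+1)+T\le T^2$ clauses.

The wire rules are identical for all $k\ge7$. Hence the counter $\min(k,9)$ tells the program which rules applied in round $k-2$.

Given a clause index, the program finds the slots involved by arithmetic on the layout. This step does not evaluate any clause. It then evaluates the clause on given bits by applying one wire rule or one slot rule. For a constant wire of the first row, it looks up the value in its own data. For a read of type (c), it calls the routine that finds slots. No step simulates the program itself.

Evaluating (5) takes $\mathrm{poly}(\ell)$ arithmetic operations and square roots, at $\mathrm{poly}(\ell)$ digits of precision. Powers of $\delta$ are computed by repeated squaring. The strings $x_1,x_2,\bar x_2$ needed for $g_3$ have only $O(n)$ nonzero entries, all determined by $Q$.

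Thus one finite program, independent of $T$, runs in time $\mathrm{poly}(\ell)$. For large $T$ its computation fits in the tableau.

### C. Proof of Lemma 1

The underlying set has at most $1/\eta$ elements. So the sum defining $\mathsf s$ is at most $\eta^{-3/2}$, and $1\le\mathsf s\le2$.

Put $\chi_j(o,o')=\tilde q(o)q_j(o')/[\tilde q(o')q_j(o)]$. Symmetrizing in $o$ and $o'$ gives
$$\mathbb E\,\mathsf s(j,o)=2-\eta^2\sum_{o,o'}\sqrt{\tilde q(o)\tilde q(o')}\,\cosh\big(\tfrac12\log\chi_j(o,o')\big).$$
For every pair, $|\log\chi_i|\le\frac14\log\lambda$, and $\chi_j/\chi_i$ is an integer power of $\lambda$. Hence either $\chi_j=\chi_i$ or $|\log\chi_j|\ge\frac34\log\lambda$. The second case occurs for some pair, because $q_j\ne q_i$. Since $\tilde q\ge\lambda^{-1/4}\eta$, the claim follows. ∎

### D. Proof of Lemma 2

We use two facts here and in Appendix E.

First, given the mutant's history up to some slot, the law of the resident's coin and records up to that slot is proportional to
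$$\mathbb P(a')\prod_tW(y'_t|a_t)\,W(y_t|a'_t). \tag{8}$$
Second, suppose $r$ independent bits each take both values with probability at least $1/C$. Biases multiply under XOR, so their parity takes each value with probability $\frac12(1+O(e^{-r/C}))$.

(I) Assign a *pivot* record to each bit of $Z'_j$. For $j\le2$ it is the bit itself, and for $j\ge3$ it is the last record of its chain. Condition on the resident's coin and all its non-pivot records. This fixes every other seal and every $\xi'$, and hence all read addresses. The bits of $Z'_j$ now correspond one-to-one to their pivots.

Through round $k$, reads touch at most five of these bits. Reads (a) and (c) each touch at most one pivot, and read (b) touches at most one bit in each of three rounds. Condition on those bits too, and call the others *free*.

No tableau up to round $j+3$ takes $Z'_j$ as an input, either directly or as part of $Q'$. So each of the resident's wires through round $k$ is fixed or is a copy of one free bit. Each free bit has at most nine copies, occupying at most 27 slots. All tests other than that of round $j$ are fixed.

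By (8), the law of the free bits $(o_i)$ is therefore proportional to
$$\prod_if_i(o_i)\cdot\frac{W(y_j[S'_j]\mid\beta'_j)}{W(y_j[S'_j]\mid\bar x'_j[S'_j])},\qquad \frac1C\le\frac{f_i(1)}{f_i(0)}\le C.$$

Consider the product measure proportional to $\prod_if_i$. Fix $s$ and condition on $\bar x'_j[s]$, which fixes at most one more bit. The $\ell+1$ bits of $\langle Z'_j\rangle$ are then parities involving disjoint sets of at least $\ell^2-6$ independent free bits. So $(S'_j,\beta'_j)$ takes each value with probability $(1+O(T^{-5}))/(2T)$.

Restoring the last factor, the true probability of $(S'_j,\beta'_j)=(s,\beta)$ is proportional to
$$(1+O(T^{-5}))\,W(y_j[s]\mid\beta)\,d_s.$$
Here $d_s\in[1,C]$ is the mean of $1/W(y_j[s]\mid\bar x'_j[s])$ under the product measure. Together with (3), this gives both assertions under the conditioning. Averaging removes the conditioning.

(II) Condition on all the resident's records except those of Step 1 and those forming $Z'_0$. Condition also on the at most two bits of $Z'_0$ touched by read (b) in rounds 3 and 4. Call its other bits free.

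All tests are now fixed. Every wire through round 4 is a copy of one free bit or a function of $\omega'\oplus\langle Z'_0\rangle$. By (8), the joint law of $\omega'$ and the free bits is proportional to
$$\mathbb P(a')\,q_Q(\omega')\,G(\omega'\oplus\langle Z'_0\rangle)\prod_if_i(o_i),$$
for a positive function $G$ and factors $f_i$ bounded as above.

Under the product measure, $\langle Z'_0\rangle$ is uniform up to a factor $1+O(T^{-5})$. Summing over the free bits thus gives a factor that is independent of $\omega'$, up to that relative error. ∎

### E. Proof of Lemma 3

Let $\mathcal G_k$ consist of $\mathcal F_k$, the resident's handshake history, and its records through round $k-2$. The resident's actions through round $k$ do not depend on $y'_{k-1}$ or $y'_k$. By (8), given $\mathcal G_k$, these records are independent with their channel laws. For $k=1$, omit $y'_{k-1}$ throughout.

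In Steps 1–3 we condition on $\mathcal G_k$ and $y'_{k-1}$. This fixes the resident's wires of round $k+1$, and only $y'_k$ remains random.

*Step 1: the sampling bits.* Each value of $\xi'_{k+2}$ specifies reads that touch at most two source slots. Given the records at those read addresses, each chain still contains at least $\ell^6-2$ independent records.

Hence the joint law of $\xi'_{k+2}$ and the reads is within total variation $O(\zeta^4)$ of an *ideal* law, in which $\xi'_{k+2}$ is uniform and independent of the records. Write $\mathbb E^*$ for ideal expectations. Then
$$\mathbb E^*\hat A=A(x_k),\qquad \mathbb E^*\hat H=H'_{k+1},\qquad\text{and, if }k=4,\quad \mathbb E^*\hat\Theta=\Theta'.$$

*Step 2: the rating.* The terms $\hat H$, $\zeta^3\hat V$ and $\hat\Theta$ are uniformly $o(1)$, and $\hat A$ is bounded. So $P'_{k+2}=\rho+\kappa\hat A+o(1)$.

Under the ideal law, $\hat A$ is a sum of $m$ independent terms of size $O(1/m)$. Also, $\rho+\kappa A(x_k)$ lies in the fixed interval $[\rho,\rho+\kappa]\subset(0,1)$. By Hoeffding's inequality, $P'_{k+2}\notin[0,1]$ has probability $O(e^{-m/C})=O(\zeta^4)$. Therefore
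$$\mathbb ER'_{k+2}=\mathbb E^*P'_{k+2}+O(\zeta^4)\ge\rho/2. \tag{9}$$

*Step 3: the test.* Suppressing the index $k+2$,
$$A(x')-A(\bar x')=\Lambda^{-1}\sum_s\mathbf 1_{S'=s}\,\delta^s(\beta'-\bar x'[s]).$$
Fix $s$, and condition on the non-source records and the chains of $\xi'$. Then $\bar x'[s]$ depends on at most two chains of $Z'$. These are the chain containing that wire, or the chains touched by reads.

Given those chains too, the remaining chains make $(S',\beta')$ uniform up to a factor $1+O(\zeta^4)$. Summing over $s$ gives $\mathbb EA(x')=(1-1/T)\mathbb EA(\bar x')+1/(2T)+O(\zeta^4)$. Equivalently,
$$\mathbb E[A(x'_{k+2})-H'_{k+2}]=(1-1/T)\,\mathbb ER'_{k+2}+\frac1{2T}+O(\zeta^4). \tag{10}$$
Substituting (5), (9) and (10) into $Y_k$ cancels the cost, the header term and $\Theta'$. What remains is
$$\mathbb EY_k=Y_*-\zeta^3\,\mathbb E^*\hat V+O(\zeta^4).$$

*Step 4: the clauses.* Now average over $y'_{k-1}$. Given $\mathcal G_k$, the estimator (2) is unbiased for every clause, and the seals used in $\hat V$ are fixed. Then average over $\mathcal G_k$ given $\mathcal F_k$.

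A clause with no record contributes its violation indicator. By Lemma 2(I), a clause involving $y_j[s]$ contributes its violation indicator times $\mathbb P(S'_j=s\mid\mathcal F_k)\ge1/(CT)$, with error $O(T^{-5})$. Each clause is sampled with probability $T^{-2}$. Taking $\mathcal V_k$ to be the resulting weighted sum of violation indicators proves the lemma. ∎

### F. Proof of Lemma 4

First suppose that $\tau$ never quits. Couple the plays $(\tau,\sigma)$ and $(\sigma_a,\sigma)$ so that they agree before slot $\mathsf t$.

Partition $\{\mathsf t<\infty\}$ according to whether the departure occurs in Step 1, Step 2 or round $k$. Let $\mathcal E$ be one of these events, and set $k=1$ for the two handshake events. In both plays, $\mathcal E$ is determined by the mutant's history at the end of the stage concerned. By the *loss* we mean the expected normalized payoff of $\sigma_a$ minus that of $\tau$, given $\mathcal E$.

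On $\mathcal E$, the terms $Y_j$ with $1\le j<k$ agree in the two plays. Lemma 3 applies to each $j\ge k$, and its errors total
$$O\big(\zeta^3T^{-5}\Delta^{k-1}/(1-\Delta)\big)=O(\zeta^3T^{-4}\Delta^{k-1}).$$
Apart from these errors, no round favors $\tau$, and a violation in round $j$ costs it at least $\zeta^3T^{-3}\Delta^{j-1}/C$.

By the definition of $g_3$,
$$Y_0=X_1+X_2+\zeta g'_4+\zeta^2\mathsf s_2(\tilde Q,\omega').$$
The term $X_1=-T^{-1/3}g'_1-T^{-2/3}g'_2+O(n/T)$ includes the handshake benefits and the Step 1 costs. It is determined by the end of Step 1. The term $X_2$ is the estimated minus the true cost of the mutant's Step 2 actions. It has mean zero given the mutant's handshake history, because the resident does not react to records within a step.

*Departure in Step 1.* The mutant forwards $K$ times in this step, with $0<K<n$. The conditional mean of $g'_1$ is then $K(n-K)\ge1$, whereas it is $0$ under $\sigma_a$. The loss is at least $T^{-1/3}-O(T^{-2/3})$.

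*Departure in Step 2.* The term $X_1$ agrees in the two plays. In both, the posterior of $a'$ at the end of the handshake is proportional to $\mathbb P(a')q_N(a')$.

Given $a'$ and the mutant's history, $g'_4$ has mean $\mathsf s_1(i,a')$ if the mutant's string announces $i$. It has mean $0$ if the string is not an announcement. By Lemma 1, the loss is at least $\zeta2^{-Cn}-O(\zeta^2)$.

*Departure in round $k$.* Now $Y_0$ can differ between the plays only through $\tilde Q$. If $k\ge5$, it does not differ. If $k\le4$, then $\mathcal E\in\mathcal F_4$. By Lemmas 1 and 2(II), given $\mathcal F_4$, any $\tilde Q\ne Q$ lowers the expected last term of $Y_0$ by at least $\zeta^22^{-Cn}\ge\zeta^3$.

If $k\ge2$, a clause of round $k$ is violated. If $k=1$, either a clause of rounds 1–4 is violated, or a false report is copied through to round 4 and $\tilde Q\ne Q$.

In every case the loss is at least $\zeta^3T^{-3}\Delta^{k-1}/C$. On $\mathcal E$ we have $\delta^{\mathsf t}\le\Delta^{k-1}$. Undoing the normalization and summing over the events proves the lemma for plans that never quit.

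Finally, suppose $\tau$ may quit, at a slot $\mathsf q\le\infty$. Let $\tau^\circ$ drop forever from that slot instead. From slot $\mathsf q$ on, $\tau^\circ$ pays nothing.

By the last assertion of Lemma 3, $\tau^\circ$ is rated good with probability at least $\rho/2$ in a round that lies within the next $2n+4T$ slots. It then receives at least $T-3w-1$ forwards. Hence $U(\tau^\circ,\sigma)-U(\tau,\sigma)\ge\mathbb E\delta^{\mathsf q}$.

If $\mathsf t^\circ$ is the departure time of $\tau^\circ$, then $\delta^{\mathsf t}\le\delta^{\mathsf t^\circ}+\delta^{\mathsf q}$. Adding the bound already proved for $\tau^\circ$ completes the proof. ∎
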